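# The Approximability of Gradient Checkpoint Search on Arbitrary Computation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient CheckPointing (GCP) saves training memory at the price of one extra forward pass. Feng and Huang sought the checkpoints that save the most memory on an arbitrary computation graph. They found the best choice among those that cut the graph into segments with one input and one output. On a graph with $n$ tensors, this restriction can cost a factor $\Omega(\sqrt n)$.

We compete with **all** schedules that evaluate each operation at most twice. When the order of the backward steps is given, we prove that the best approximation ratio achievable in polynomial time is $\Theta(\log\log\log n)$. Our randomized algorithm handles every acyclic graph, all tensor sizes and any recomputation budget. The matching lower bound holds unless NP has randomized algorithms running in time $N^{(\log\log\log N)^{O(1)}}$, and every constant ratio is NP-hard. When the order must also be chosen, we obtain ratio $O(\log^{3/2}n)$.

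## 1. Introduction

The backward pass of a deep network reads the tensors produced by the forward pass, and these tensors often do not fit in GPU memory. GCP keeps a subset of them, the Gradient Checkpoints (GCs), and recomputes each of the others once. The time overhead is at most one forward pass, whichever GCs are selected. The memory saving depends heavily on the selection.

Feng and Huang [9] gave a polynomial-time GC search for arbitrary computation graphs. It is optimal among divisions into *independent segments*, which communicate with the rest of the graph through only two tensors. Many graphs have no useful division of this kind. Take $n$ unit tensors with edges $i\to i+1$ and $i\to i+2$. The only independent segment with an interior vertex is the whole graph, so every division costs at least $n-2$. Yet storing two consecutive tensors out of every $\sqrt n$ needs only $O(\sqrt n)$ memory.

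This leaves the underlying question open: **given one extra forward pass, how close to the true minimum memory can an efficient search come?** We prove three results.

1. For any graph with a given backward order, a polynomial-time search comes within $O(\log\log\log n)$ of the minimum (Theorem 1). This is the usual setting, since automatic differentiation replays the operations in reverse program order.
2. If the order is also free, a polynomial-time search comes within $O(\log^{3/2}n)$ (Theorem 2).
3. Under the complexity assumption above, neither problem admits ratio $o(\log\log\log n)$ (Theorem 3).

The first ratio is therefore tight up to a constant factor.

## 2. Related Work

Checkpointing on chains was developed by Griewank and Walther [10], Chen et al. [7] and Gruslys et al. [11].

For general graphs, the closest work besides [9] is by Kusumoto et al. [15]. They also allow one recomputation, and they store the entire boundary of each set in a chain of lower sets. Their exact algorithm can take exponential time, and their fast variant has no approximation guarantee. Checkmate [12] fixes a topological order and solves an integer program, or rounds its relaxation heuristically. Kumar et al. [14] bound memory in terms of treewidth, using many recomputations. Naumann [16] proved NP-completeness of a related reversal problem. For a forward pass alone, without recomputation, ratio $O(\log^{3/2}n)$ follows from directed separators [1,13].

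We know of no earlier polynomial-time search with a subpolynomial ratio against all GCP schedules.

| Approach | Graphs | Polynomial time | Guarantee |
|---|---|---|---|
| Chen et al. [7] | chains | yes | $O(\sqrt n)$ memory for unit sizes |
| Feng–Huang [9] | all | yes | best division into independent segments |
| Kusumoto et al. [15] | all | no | best chain of lower sets |
| Checkmate [12] | all, given order | no | optimum of its integer program |
| Theorem 1 | all, given order | yes | $O(\log\log\log n)\cdot\mathrm{OPT}$, tight |
| Theorem 2 | all | yes | $O(\log^{3/2}n)\cdot\mathrm{OPT}$ |

*Table 1. Guarantees for GC search.*

Several of our tools have earlier sources.

- Our rounding uses truncated exponential thresholds, as in low-diameter decompositions [3]. It resembles the interior-point and two-threshold methods of differential privacy [4,5].
- The labeling problem in Section 6 is a form of linear cut [8]. For a fixed number of labels, Chekuri and Madan [6] relate its hardness to its flow-cut gap through unique games. We need a growing number of labels, so we reduce directly from Label Cover.
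- For that reduction we borrow from OpenAI's Vertex Cover hardness proof [17]. The placement of constraints on pairs of positions, the random tables, and the decoding of gradients of Lipschitz functions come from there. Lemma 7 is a quantitative version of that mechanism, with a shorter proof.

## 3. Overview

Section 4 defines schedules and treats graphs with a given order. A linear program gives each tensor a distribution over recomputation times. We round these distributions so that a child is rarely recomputed before its parent, since such a child must become a GC. Choosing among $k$ ordered values in this way loses a factor $O(\log\log k)$. After the time axis is stretched, only $k=\operatorname{polylog}n$ values matter to any tensor.

Section 5 chooses the order as well, using a division tree. Section 6 proves the lower bound, and Section 7 concludes. All proofs are in the supplementary material. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$.

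## 4. Ordered Computation Graph (OCG)

### 4.1 Schedules and Memory Cost

A computation graph is an acyclic digraph $G=(V,E)$ with $n$ vertices and one sink, the loss. Vertex $v$ is a tensor of positive integer size $l(v)$, and $l(S)=\sum_{v\in S}l(v)$. Parameters and input data are stationary and are not counted.

**Definition 1 (GCP Schedule).** A schedule is a sequence of three kinds of steps.

- *Evaluate* $v$. This requires the parents of $v$ in memory and puts $v$ in memory. Each vertex is evaluated at most twice.
- *Discard* a tensor.
- Run the *backward step* of $v$. This requires $v$ and its parents in memory. It happens exactly once, after the backward steps of all children of $v$.

The gradient of $v$ has size $l(v)$. It occupies memory from the first backward step that requires $v$ through the backward step of $v$. The least possible peak memory is denoted $\mathrm{OPT}$.

An **OCG** is any computation graph with a topological numbering $V=[n]$ whose backward steps must run in the order $n,\dots,1$. Evaluations may occur in any order.

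Let $\operatorname{last}(u)$ be the largest of $u$ and its children. For $S\subseteq V$, define
$$a_S(u)=\max\big(\{\operatorname{last}(u)\}\cup\{a_S(v):u\to v,\ v\notin S\}\big).$$
This is the largest vertex reachable from $u$ by a path with no interior vertex in $S$. For $a:V\to[n]$, put
$$\operatorname{load}(a)=\max_t\sum_{u\le t\le a(u)}l(u),\qquad \operatorname{cost}(S)=l(S)+\operatorname{load}(a_S).$$
Like the objective of [9], this cost is a sum plus a maximum. It captures every schedule up to a constant factor.

**Lemma 1.**

(a) Every $S$ gives a schedule that recomputes only $V\setminus S$ and has peak at most $2\operatorname{cost}(S)$.

(b) For every schedule with peak $M$, some $S$ has $l(S)\le M$ and $\operatorname{load}(a_S)\le2M$, and the schedule recomputes all of $V\setminus S$.

Call $a$ **valid for $S$** if $a(u)\ge\operatorname{last}(u)$ for all $u$, and $a(u)\ge a(v)$ for every edge $u\to v$ with $v\notin S$. Downward induction shows that a valid $a$ satisfies $a\ge a_S$.

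Relax the indicator of $v\in S$ to $x_v\in[0,1]$, and the indicator of $a_S(u)\ge t$ to $y_{u,t}\in[0,1]$. Minimize $M$ subject to
$$
\begin{gathered}
y_{u,t}\ge y_{u,t+1},\qquad y_{u,\operatorname{last}(u)}=1,\qquad y_{u,t}\ge y_{v,t}-x_v\quad(u\to v),\\
\sum_v l(v)x_v\le M,\qquad \sum_{u\le t}l(u)y_{u,t}\le M\quad(t\in[n]).
\end{gathered}\tag{1}
$$
By Lemma 1(b), the optimum of (1) satisfies $M\le2\,\mathrm{OPT}$.

### 4.2 Stable Search

**Definition 2 (Profile).** A profile of depth $h$ is a nonincreasing function $f:[2^h]\to[0,1]$ with $f(1)=1$ and $f(2^h)=0$.

Fix an integer $D\ge1$ and put $\lambda=\ln(D+1)$. Take the complete binary search tree on $[2^h-1]$. Give each node $t$ independent thresholds $\alpha_t,\beta_t\in(0,1/3]$ with distribution function $(e^{3\lambda z}-1)/D$. The same thresholds are used for all profiles.

> **Algorithm 1: Stable Search**
>
> **Input:** a profile $f$. **Output:** a node $\operatorname{out}(f)$.
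>
> Start at the root. At node $t$, go left if $f(t)<\alpha_t$. Go right if $1-f(t+1)<\beta_t$. Otherwise stop and return $t$.

Write $\lceil b\rceil_g$ for the least multiple of $g$ that is at least $b$.

**Lemma 2.**

(a) The search stops at a node $t$ with $f(t)>0$ and $f(t+1)<1$.

(b) If $f'\le f$, then $\operatorname{out}(f')\le\operatorname{out}(f)$.

(c) Let $g\le\Delta$ be powers of two with $\log(\Delta/g)+1\le D$. Suppose that $f-\varepsilon\le f'\le f$, and that both profiles equal $1$ for $t\le p$ and $0$ for $t\ge p+\Delta$. Then
$$\Pr\big[\lceil\operatorname{out}(f)\rceil_g\ne\lceil\operatorname{out}(f')\rceil_g\big]\le12\lambda\varepsilon .$$

### 4.3 Stretching the Time Axis

Rounding up to a coarse grid makes the search more stable, but it keeps tensors in memory longer. We insert empty time to absorb these extensions. For the rest of this section, $h=\lceil\log(2n+1)\rceil$.

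**Lemma 3.** Suppose that $u\le e(u)\le n$ for all $u$, and $\operatorname{load}(e)\le W$. One can compute integers $1=P(1)<\dots<P(n)\le2n$ with the following property. Put $\operatorname{len}(u)=P(e(u))-P(u)+1$. Then every $a:V\to[n]$ satisfying
$$P(a(u))\le P(e(u))+\frac{\operatorname{len}(u)}{4h}\quad\text{for all }u$$
has $\operatorname{load}(a)\le2W$.

### 4.4 OCG Solver

Set $r=\lceil\log(8h)\rceil$ and $D=r+1$, so that $\lambda=O(\log\log\log n)$. We use two independent search trees, of depths $\lceil\log(h+1)\rceil$ and $h$. Let $\operatorname{clip}$ denote truncation to $[0,1]$.

Consider an integer $p\ge1$ and a nonincreasing $Y:\{1,2,\dots\}\to[0,1]$ that has $Y(p)=1$ and vanishes beyond $2n$. Define $A(p,Y)$ in three steps.

- **Scale.** Search the first tree with the profile $j\mapsto\operatorname{clip}(4Y(p+2^{j-1}-1)-1)$. Call the result $s$.
- **Location.** Search the second tree with the profile $z\mapsto\operatorname{clip}(2Y(z)-1)$. Call the result $b$.
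- **Grid.** Set $A(p,Y)=\lceil b\rceil_g$, where $g=\max(1,2^{s-r})$.

> **Algorithm 2: OCG Solver**
>
> **Input:** an OCG. **Output:** GCs $S$.
>
> 1. Solve (1), and let $e(u)=\max\{t:y_{u,t}>1/4\}$.
> 2. Compute $P$ from Lemma 3 with $W=4M$. Put $P(0)=0$.
> 3. Let $Y_u(z)=y_{u,t}$ for $P(t-1)<z\le P(t)$, and $Y_u(z)=0$ for $z>P(n)$.
> 4. Draw the thresholds of both trees, and compute $A_u=A(P(u),Y_u)$ for all $u$.
> 5. Let $S=\{v:A_v>A_u\text{ for some parent }u\text{ of }v\}$.
> 6. If $l(S)\le144\lambda M$, return $S$. Otherwise repeat from line 4.

**Theorem 1.** Algorithm 2 runs in expected polynomial time. On every OCG, its output gives a GCP schedule with peak memory $O(\log\log\log n)\cdot\mathrm{OPT}$.

## 5. Arbitrary Computation Graph (ACG)

In an ACG the backward order is free, and $\mathrm{OPT}$ is minimized over all orders. Like [9], we build a division tree. Our separators may be wide, and only part of a separator is checkpointed. The rest is recomputed and then held in memory.

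### 5.1 Division

**Definition 3 (Division).** A division of $U\subseteq V$ is a partition $U=U^-\cup U^+$ together with sets $C\subseteq X\subseteq U^-$. Every edge $u\to v$ inside $U$ must satisfy
$$v\in U^-\Rightarrow u\in U^-,\qquad u\in U^-\setminus X\Rightarrow v\in(U^-\setminus X)\cup C.$$

**Lemma 4.** Suppose that $\operatorname{load}(a_{S^*})\le M$ for some topological numbering and some set $S^*$. Given $M$ and a set $U$ with $|U|\ge2$, a randomized polynomial-time algorithm finds, with high probability, a division with
$$|U^-|,|U^+|=\Omega(|U|),\qquad l(X)=O(\sqrt{\log n})\,M,\qquad l(C)=O(\sqrt{\log n})\,l(S^*\cap U).$$

### 5.2 Division Tree and ACG Solver

> **Algorithm 3: ACG Solver**
>
> **Input:** an ACG. **Output:** a numbering and GCs $S$.
>
> 1. For each power of two $M\le8\,l(V)$, divide $V$ recursively into singletons by Lemma 4. Skip $M$ if a division is not found.
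> 2. Number the leaves with $U^-$ before $U^+$ at every node. Let $S$ be the union of all the sets $C$.
> 3. Return the candidate of least cost.

**Theorem 2.** Algorithm 3 runs in polynomial time. With high probability, its output gives a GCP schedule with peak memory $O(\log^{3/2}n)\cdot\mathrm{OPT}$.

**Corollary 1.** Give the operations nonnegative running times, and impose a budget on total recomputation time. Theorems 1 and 2 remain true when both the output and $\mathrm{OPT}$ must meet the budget.

## 6. Lower Bound

### 6.1 Ordered Labeling

**Definition 4 (Ordered Labeling).** An instance consists of variables $u$ with bounds $\operatorname{lo}(u)\le\operatorname{hi}(u)$ in $[k]$, and a multiset of constraints $F(u)\ge F(v)$. Its optimum is the least number of constraints violated by an integer labeling $F$ within the bounds.

We represent the $k$ labels by $k$ scales of tensor lifetime.

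**Lemma 5.** Given an instance $\mathcal I$ and integers $c,\gamma\ge1$, one can build an OCG and a number $M$ such that:

- if the optimum of $\mathcal I$ is at most $c$, then some $S$ has cost at most $5M$;
- if the optimum is at least $\gamma c$, then every $S$ has cost at least $\gamma M/8$.

The loss has size $1$. Both the construction time and $l(V)$ are polynomial in $|\mathcal I|$, $c$ and $(2\gamma k^2)^k$.

### 6.2 Interleaved Tuples

Let $\mathcal X$ be the set of nondecreasing tuples in $[k]^m$. A **selector** is a coordinatewise nondecreasing map $\Gamma:\mathcal X\to[k]$ with $x_1\le\Gamma(x)\le x_m$. The next lemma limits how stable a selector can be.

**Lemma 6.** For every $m\ge2$ there are an integer $k\le2^{2^{O(m)}}$ and an explicit list of $2^{2^{O(m)}}$ triples $(x,x',\Theta)$ with the following properties. In each triple, $x,x'\in\mathcal X$, $x'_i\le x_{i+1}$ for $i<m$, and $\Theta\subseteq[k]$ has at most $2m$ elements. For every selector $\Gamma$, a uniformly random triple satisfies
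$$\Pr[\exists\,\theta\in\Theta:\ \Gamma(x)\le\theta<\Gamma(x')]\ge3/10 .$$

### 6.3 Concentration from Label Cover

A Label Cover instance is a list of constraints $\pi(A(u))=A(v)$. Here $u$ is a left variable, $v$ is a right variable, and $\pi:\Sigma\to\Sigma$. Its value is the largest fraction of constraints satisfied by an assignment $A$.

We use the following consequence of the PCP theorem and parallel repetition [2,18]. For $0<\sigma<1/2$, a 3SAT formula of size $N$ can be converted in time $N^{O(\log(1/\sigma))}$ into an instance with $|\Sigma|\le\sigma^{-O(1)}$. Its value is $1$ if the formula is satisfiable, and at most $\sigma$ otherwise.

Fix an integer $b\ge2$ and put $d=b^3$. Following [17], a **seed** $Q$ assigns one constraint to each pair $j<j'$ in $[d]$. Position $j$ sees its left variable, and position $j'$ sees its right variable. The **view** $Q_j$ is the tuple of $d-1$ variables seen by $j$. A tuple $a=(a_1,\dots,a_d)$ with $a_j\in\Sigma^{d-1}$ is **compatible** with $Q$ if, for every pair, the two corresponding symbols satisfy that pair's constraint. Compatible tuples always exist, since different pairs use different coordinates.

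**Definition 5 (State).** A state $\omega=(Q,g)$ consists of a seed and $d$ tables
$$g_j:[m]\times\Sigma^{d-1}\to\{0,1/d,\dots,(d-1)/d\}.$$
For real tables, put
$$s_i(g,a)=\sum_j g_j(i,a_j),\qquad \|g\|_Q=\max_{i\in[m],\ a\text{ compatible}}|s_i(g,a)|.$$
If $Q=Q'$, define $\operatorname{dist}(\omega,\omega')=\|g-g'\|_Q$. Otherwise, define it as the number of $j$ with $(Q_j,g_j)\ne(Q'_j,g'_j)$.

In both cases, $\operatorname{dist}$ is a multiple of $1/d$ and is at most the number of differing positions.

**Lemma 7.** Suppose the Label Cover value is at most $b^{-2}$. If $|\Psi(\omega)-\Psi(\omega')|\le\operatorname{dist}(\omega,\omega')$ for all states, then a uniformly random state satisfies
$$\mathbb E_Q\operatorname{Var}_g\Psi(Q,g)\le16b^2 .$$

### 6.4 The Reduction

Set $b=m^{16}$, $\sigma=b^{-2}$ and $R=m^{20}$. For $\omega=(Q,g)$, let $\omega^+=(Q,g^+)$, where $g_j^+(i,\cdot)=g_j(i+1,\cdot)$ with indices modulo $m$.

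Create a variable $(\omega,x,\rho)$ with bounds $[x_1,x_m]$ for every state $\omega$, every $x\in\mathcal X$ and every $\rho\in\{0,1/d,\dots,R\}$. There are two kinds of constraints.

- **Soft:** $F(\omega,x,0)\ge F(\omega^+,x',R)$, for every state and every triple of Lemma 6. Let $L$ be their number.
- **Hard:** $F(\omega,x,\rho)\ge F(\omega',x',\rho')$, whenever $x\ge x'$ and $\rho\ge\rho'+\operatorname{dist}(\omega,\omega')$. Each is repeated $L$ times.

**Lemma 8.** For all large $m$, the optimum is at most $2L/m$ if the formula is satisfiable, and at least $L/4$ otherwise.

**Theorem 3.** There is a constant $c_0>0$ such that no randomized polynomial-time algorithm approximates $\mathrm{OPT}$ within $c_0\log\log\log n$, unless
$$\mathrm{NP}\subseteq\mathrm{BPTIME}\big(N^{(\log\log\log N)^{O(1)}}\big).$$
Approximation within any fixed constant is NP-hard. Both statements hold for OCGs with unit tensor sizes, and for ACGs.

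## 7. Conclusion

With one extra forward pass and a given backward order, the approximability of GC search on arbitrary graphs is $\Theta(\log\log\log n)$. For a free order, a gap remains between $\log\log\log n$ and $\log^{3/2}n$. These are worst-case results. We have not optimized the constants or evaluated the solvers experimentally.

# Supplementary Material

## A. Proofs for Section 4

### Proof of Lemma 1

(a) Evaluate $1,\dots,n$, discarding each $u\notin S$ once $\operatorname{last}(u)$ has been evaluated. Then, for $t=n,\dots,1$:

1. evaluate, in increasing order, all $u\notin S$ with $a_S(u)=t$;
2. run the backward step of $t$;
3. discard $t$.

Every tensor required in round $t$ has index at most $t$ and $a_S$-value at least $t$, so it is available. In step $t$ of either pass, the stored tensors lie in $S\cup\{u:u\le t\le a_S(u)\}$. The stored gradients belong to $\{u:u\le t\le\operatorname{last}(u)\}$. The peak is thus at most $l(S)+2\operatorname{load}(a_S)$.

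(b) Let $S$ be the set of tensors in memory at the first backward step. Every vertex is the loss or one of its ancestors, so it has already been evaluated. Hence each $u\notin S$ is evaluated exactly once more.

That evaluation precedes backward step $\operatorname{last}(u)$. It also precedes the second evaluation of every child outside $S$. By downward induction, it precedes backward step $a_S(u)$. The tensor must then stay in memory until its own backward step.

So at backward step $t$, all $u\notin S$ with $u\le t\le a_S(u)$ are in memory. This gives $\operatorname{load}(a_S)\le M+l(S)\le2M$. ∎

### Proof of Lemma 2

(a) Going left requires $f(t)<1/3$, and going right requires $f(t+1)>2/3$, so the two moves are exclusive. The current subtree $[i,j]$ always satisfies $f(i)>2/3$ and $f(j+1)<1/3$. The search therefore stops at a leaf at the latest. At the stopping node, $f(t)\ge\alpha_t>0$ and $1-f(t+1)\ge\beta_t>0$.

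(b) Order the actions as left $<$ stop $<$ right. At each node, the action is nondecreasing in the profile. Apply this at the first node where the two searches act differently.

(c) We may assume $\varepsilon\le1/3$, since otherwise the bound exceeds $1$. Call a node *relevant* if it is a multiple of $g$ in $[p,p+\Delta-1]$.

The searches cannot separate outside this interval. If they separate at a node not divisible by $g$, its subtree contains no multiple of $g$, so the rounded outputs agree. Only separations at relevant nodes matter.

The nodes on a root-to-leaf path have distinct 2-adic valuations, and the interval contains one multiple of $\Delta$. A path therefore has at most $\log(\Delta/g)+1\le D$ relevant nodes.

Let $\Phi$ be the distribution function of a threshold. Its density on $(0,1/3)$ is $3\lambda(\Phi+1/D)$. So a threshold lies in $(z-\varepsilon,z]$ with probability at most $3\lambda\varepsilon(\Phi(z)+1/D)$.

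Let $q_t$ and $q'_t$ be the probabilities that $f$ and $f'$ stop at $t$, given that they reach it. Separation at $t$ requires one of two events.

- $\alpha_t\in(f'(t),f(t)]$. This is possible only if $f'(t)<1/3$. Then $f(t)<2/3$, so $f$ cannot go right, and $q_t=\Phi(f(t))$.
- $\beta_t\in(1-f(t+1),1-f'(t+1)]$. This is possible only if $f(t+1)>2/3$. Then $f'(t)>1/3$, so $f'$ cannot go left, and $q'_t=\Phi(1-f'(t+1))$.

Let $w_t$ be the probability that both searches reach $t$. That event is independent of $\alpha_t$ and $\beta_t$. The probability in (c) is at most
$$3\lambda\varepsilon\sum_{t\text{ relevant}}w_t\,(q_t+q'_t+2/D)\le3\lambda\varepsilon(1+1+2),$$
because each search stops once and visits at most $D$ relevant nodes. ∎

### Proof of Lemma 3

For $t=1,\dots,n$ in turn, set $P(t+1)=P(t)+\delta_t$, where
$$\delta_t=1+\Big\lfloor\frac1{2W}\sum_{u:\,e(u)=t}l(u)\operatorname{len}(u)\Big\rfloor .$$
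The right side uses only $P(1),\dots,P(t)$. Since $\operatorname{len}(u)\le\sum_{t=u}^{e(u)}\delta_t$ and $\operatorname{load}(e)\le W$, we have
$$\sum_t\delta_t\le n+\tfrac12\sum_t\delta_t .$$
Hence $\sum_t\delta_t\le2n$ and $P(n)\le2n$.

Fix $t$. The vertices with $u\le t\le e(u)$ have total size at most $W$. Split the vertices with $e(u)<t\le a(u)$ into $h$ classes $U_j$, according to $2^j\le\operatorname{len}(u)<2^{j+1}$. If $u_0$ minimizes $e$ on a nonempty class $U_j$, then
$$\frac{2^j\,l(U_j)}{2W}\le\sum_{i=e(u_0)}^{t-1}\delta_i=P(t)-P(e(u_0))\le\frac{2^{j+1}}{4h}.$$
So $l(U_j)\le W/h$, and the classes together add at most $W$. ∎

### Proof of Theorem 1

By (1), $e(u)\ge\operatorname{last}(u)$ and $\operatorname{load}(e)\le4M$, so Lemma 3 applies. Consider one execution of lines 4 and 5.

*Load.* Let $s$ and $b$ be the scale and location chosen for $u$. Lemma 2(a) gives
$$Y_u(P(u)+2^{s-1}-1)>\tfrac14,\qquad Y_u(b)>\tfrac12,\qquad Y_u(b+1)<1.$$
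The first inequality gives $2^{s-1}\le\operatorname{len}(u)$. The other two give $P(\operatorname{last}(u))\le b\le P(e(u))$. Therefore
$$P(\operatorname{last}(u))\le A_u\le b+2^{s-r}\le P(e(u))+\frac{\operatorname{len}(u)}{4h}.$$
Put $a(u)=\max\{t\in[n]:P(t)\le A_u\}$. By the definition of $S$, this function is valid for $S$. Lemma 3 gives $\operatorname{load}(a_S)\le\operatorname{load}(a)\le8M$.

*Checkpoints.* By Lemma 2(b), $A(p,Y)$ is nonincreasing in $p$ and nondecreasing in $Y$. This also uses the fact that grids of powers of two are nested.

Fix $v$. Define $Y'(z)=1$ for $z\le P(v)$, and $Y'(z)=\max(Y_v(z)-x_v,0)$ otherwise. Every parent $u$ of $v$ has $P(u)<P(v)$ and $Y_u\ge Y'$, so $A_u\ge A(P(v),Y')$. Thus $v\in S$ implies
$$A(P(v),Y')\ne A(P(v),Y_v).$$

We have $Y_v-x_v\le Y'\le Y_v$. Apply Lemma 2(c) to the whole first tree with $g=1$. The two scales differ with probability at most $48\lambda x_v$.

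Now condition on thresholds of the first tree for which both scales equal $s$. By Lemma 2(a), $Y_v(P(v)+2^s-1)<1/2$. Both location profiles therefore equal $1$ up to $P(v)$ and vanish from $P(v)+2^s$ on. Apply Lemma 2(c) with $\Delta=2^s$, noting that $\Delta/g\le2^r$. The rounded locations differ with probability at most $24\lambda x_v$.

Hence $\mathbb E\,l(S)\le72\lambda M$, and line 6 succeeds with probability at least $1/2$. The thresholds are compared with only polynomially many numbers, so sampling them to polynomial precision changes this probability negligibly.

The returned set has cost at most $(144\lambda+8)M$. Lemma 1(a) and $M\le2\,\mathrm{OPT}$ finish the proof. ∎

## B. Proofs for Section 5

### Proof of Lemma 4

We use the following theorem of [1]. Given a capacitated digraph on $N$ nodes, a randomized polynomial-time algorithm finds a directed cut with at least $\kappa N$ nodes on each side, where $\kappa>0$ is a constant. Its capacity is at most $\eta=O(\sqrt{\log N})$ times the least capacity of a directed cut with at least $N/4$ nodes on each side.

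*A good division exists.* In the assumed numbering, let $t$ be the $\lfloor|U|/2\rfloor$-th vertex of $U$. Take
$$U^-=\{u\in U:u\le t\},\qquad X=\{u\in U^-:a_{S^*}(u)\ge t\},\qquad C=X\cap S^*.$$
By the definition of $a_{S^*}$, this is a division. Each part has at least $|U|/3$ vertices, $l(X)\le M$, and $l(C)\le l(S^*\cap U)$.

*Divisions are cuts.* Create nodes $v_1,v_2,v_3$ for each $v\in U$. They lie on the source side when $v$ belongs to $U^-\setminus X$, to $(U^-\setminus X)\cup C$, and to $U^-$, respectively. For a parameter $\mu\ge0$, add these arcs:

- infinite arcs $v_1\to v_2$ and $v_2\to v_3$;
- infinite arcs $v_3\to u_3$ and $u_1\to v_2$, for each edge $u\to v$ inside $U$;
- an arc $v_3\to v_1$ of capacity $l(v)/M$;
- an arc $v_2\to v_1$ of capacity $l(v)/\mu$, which is infinite if $\mu=0$.

Finite cuts correspond to divisions and have capacity $l(X)/M+l(C)/\mu$, where $0/0=0$.

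Tie $K$ extra nodes to each $v_3$ by infinite arcs in both directions. For a large constant $K$, the good division has at least a quarter of the nodes on each side. Also, any finite cut with a $\kappa$ fraction on each side has $|U^-|,|U^+|\ge\kappa|U|/2$.

Try $\mu=0,1,2,4,\dots$ up to $2\,l(V)$, and accept the first returned cut of capacity at most $2\eta$. Every $\mu\ge l(S^*\cap U)$ succeeds, so the accepted value is at most $2\,l(S^*\cap U)$. Hence $l(X)\le2\eta M$ and $l(C)\le4\eta\,l(S^*\cap U)$. ∎

### Proof of Theorem 2

Consider a guess with $2\,\mathrm{OPT}\le M<4\,\mathrm{OPT}$. Apply Lemma 1(b) to an optimal schedule, numbered by its reversed backward order. This gives $S^*$ with $l(S^*)\le M$ and $\operatorname{load}(a_{S^*})\le M$.

The division tree has depth $O(\log n)$, and the nodes at any one depth are disjoint. Lemma 4 therefore gives $l(S)=O(\log^{3/2}n)M$. The new numbering is topological, and each tree node $U$ is an interval in it. Write $X_U$ for the set $X$ in the division of $U$.

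Let $a(u)=\max U$ for the largest tree node $U$ with $u\in X_U$. If there is none, let $a(u)=u$. We check that $a$ is valid for $S$.

Take an edge $u\to v$, and let $U'$ be the smallest node containing both ends. Then $u$ is in its left part and $v$ is in its right part. So $u\in X_{U'}$ and $a(u)\ge\max U'\ge v$.

Suppose also that $v\notin S$ and $v\in X_U$. If $u\notin U$, then $U\subseteq U'$. If $u\in U$, then Definition 3 forces $u\in X_U$. In either case $a(u)\ge\max U$. Hence $a(u)\ge a(v)$.

Finally, $u<t\le a(u)$ implies that $u\in X_U$ for a node $U$ containing $t$. There are $O(\log n)$ such nodes, and $l(t)\le M$. So $\operatorname{load}(a)=O(\log^{3/2}n)M$. Apply Lemma 1(a). ∎

### Proof of Corollary 1

Let $M^*\ge\mathrm{OPT}$ be the optimum under the budget. By Lemma 1(b), some set of size at most $M^*$ has a complement whose running time meets the budget.

Add vertices to a set $S_0$ in decreasing order of running time per unit size, until its complement meets the budget. By the fractional knapsack bound, $l(S_0)\le M^*+\max_v l(v)\le2M^*$.

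Add $S_0$ to the solver's output $S$. Enlarging $S$ cannot increase $a_S$, so the cost grows by at most $2M^*$. The schedule of Lemma 1(a) now meets the budget. ∎

## C. Proofs for Section 6

### Proof of Lemma 5

*Gadget.* Let $\Lambda$ be $2k$ times the number of variables. For each variable $u$, create a path $(u,0)\to\dots\to(u,\Lambda)$ of tensors of size $\Lambda\gamma c$. For each constraint $F(u)\ge F(v)$ and each $i<\Lambda$, create a unit tensor with parent $(u,i)$ and child $(v,i+1)$. Let $w$ be the total size of this gadget.

*Graph.* Take $kw$ complete $B$-ary trees, where $B=2\gamma k^2$. Their leaves have height $1$ and their roots have height $k$. Let $N_0=kwB^{k-1}$ be the number of leaves, and put $M=N_0\Lambda c$.

Give each tree node an *entry* tensor of size $M/k$ and an *exit* tensor of size $1$, with an edge from the entry to the exit. Place a copy of the gadget at each leaf. In that copy:

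- $(u,0)$ receives an edge from the entry of the leaf's ancestor at height $\operatorname{hi}(u)$;
- $(u,\Lambda)$ sends an edge to the exit of the ancestor at height $\operatorname{lo}(u)$.

List the trees one after another. List each node recursively as its entry, then its children (or its gadget, in topological order), then its exit. Join consecutive exits by edges. The last exit is the loss. The exits have total size at most $2N_0\le M$.

*Small optimum.* Let $F$ violate at most $c$ constraints. Let $S$ contain all exits and all copies of the violated constraints. Then $l(S)\le2M$.

Along any gadget path avoiding $S$, the label $F$ does not increase. So if $(u,0)$ reaches $(v,\Lambda)$ by such a path, then $\operatorname{hi}(u)\ge\operatorname{lo}(v)$. It follows that $a_S$ of an entry is the exit of the same node. At any $t$, the entries thus contribute at most $k\cdot M/k=M$ to the load.

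The gadget tensors contributing at $t$ lie in a single tree, so they add at most $wB^{k-1}\le M$. The exits add at most $M$. Hence $\operatorname{cost}(S)\le5M$.

*Large optimum.* Suppose $\operatorname{cost}(S)<\gamma M/8$. In more than half of the gadgets, $S$ has size less than $\Lambda\gamma c/2$. Fix such a gadget. None of its tensors $(u,i)$ is in $S$. Define
$$F_i(u)=\min\{\operatorname{hi}(u'):(u',0)\text{ reaches }(u,i)\text{ avoiding }S\}.$$
These values lie in $[1,\operatorname{hi}(u)]$ and do not increase with $i$. So $F_i=F_{i+1}$ for at least $\Lambda/2$ indices $i$. For each such $i$, every constraint violated by $F_i$ has its $i$-th copy in $S$.

If $F_\Lambda\ge\operatorname{lo}$ everywhere, then every $F_i$ is within the bounds. Then $S$ has size at least $\Lambda\gamma c/2$ in this gadget, which is false. So $F_\Lambda(u)<\operatorname{lo}(u)$ for some $u$.

Call a tree node *long* if $a_S$ of its entry is at least the exit of its parent. We have shown that more than half of the leaves have a long ancestor, possibly the leaf itself. At some height, at least a $1/(2k)$ fraction of the nodes are therefore long. Some node then has at least $B/(2k)=\gamma k$ long children. The load at its exit is at least $\gamma M$, a contradiction. ∎

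### Proof of Lemma 6

*Construction.* Order finite sequences of positive integers lexicographically, with each sequence preceding its extensions. Call a sequence a *time* if its sum is at most $40m$. There are $T=2^{40m}$ times, including the empty sequence. We identify them with $1,\dots,T$ by rank.

Put $B=20T+1$ and $k=B^{T+1}$. Draw independent uniform digits $\zeta_1,\dots,\zeta_{T+1}\in[B-1]$, and set
$$z_\tau=\sum_{j\le\tau}\zeta_jB^{T+1-j}.$$
Independently, draw i.i.d. $\xi_1,\dots,\xi_{2m}$ with $\Pr[\xi_i=j]=2^{-j}$ for $j\ge1$. Put $\tau_i=(\xi_1,\dots,\xi_i)$. If $\tau_{2m}$ is a time, output
$$x=(z_{\tau_1},z_{\tau_3},\dots,z_{\tau_{2m-1}}),\quad x'=(z_{\tau_2},z_{\tau_4},\dots,z_{\tau_{2m}}),\quad \Theta=\{z_{\tau_i-1}:2\le i\le2m\}.$$
Otherwise output $x=x'=(1,\dots,1)$ and $\Theta=\emptyset$. By Markov's inequality, this second case has probability at most $1/10$. The outcome is determined by the digits and $40m$ fair bits, which gives the required list.

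*Step 1: a selector decides almost online.* Let $Y$ be an increasing $m$-tuple of times, and write $z_Y=(z_{Y_1},\dots,z_{Y_m})$. Say that $Y$ *fires* at time $\tau$ if
$$\Gamma\big(z_{\min(Y_1,\tau+1)},\dots,z_{\min(Y_m,\tau+1)}\big)\le z_\tau .$$
Given the digits, this depends only on the entries of $Y$ that are at most $\tau$.

Fix $Y$, $\tau$ and $\zeta_1,\dots,\zeta_\tau$. For $j\in[B]$, replace all coordinates of $z_Y$ with $Y_i>\tau$ by $z_\tau+jB^{T-\tau}$. Let $\chi(j)$ indicate that $\Gamma$ of the resulting tuple is at most $z_\tau$. Then $\chi$ is nonincreasing.

The indicator of firing is $\chi(\zeta_{\tau+1})$. The indicator of $\Gamma(z_Y)\le z_\tau$ lies between $\chi(\zeta_{\tau+1}+1)$ and $\chi(\zeta_{\tau+1})$. The two indicators can therefore differ for at most one value of $\zeta_{\tau+1}$.

Apply this to the odd tuple $(\tau_1,\tau_3,\dots)$ and the even tuple $(\tau_2,\tau_4,\dots)$. Except with probability $2T/(B-1)=1/10$, both satisfy
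$$Y\text{ fires at }\tau\iff\Gamma(z_Y)\le z_\tau\qquad\text{for all }\tau.\tag{2}$$

*Step 2: the two tuples fail to coordinate.* Fix the digits. For $i\ge2$, consider the tuple containing $\tau_{i-1}$. Let $\pi_i$ be the first time at or after $\tau_{i-1}$ at which it would fire if no further entry had arrived. Put $\pi_i=\infty$ if there is no such time, or if $\tau_{i-1}$ is not a time. Also put $\pi_1=\infty$. Then $\pi_i$ depends only on $\xi_1,\dots,\xi_{i-1}$.

Call step $i$:

- *early* if $\pi_i<\tau_i$;
- *tied* if $\tau_i$ is a prefix of $\pi_i$, possibly equal to it;
- *late* otherwise, in which case $\pi_i$ follows every extension of $\tau_i$.

Condition on $\xi_1,\dots,\xi_{i-1}$. A tie is possible only if $\pi_i$ extends $\tau_{i-1}$ with some next entry $j$. Then a tie has probability $\Pr[\xi_i=j]=2^{-j}$, and an early step has probability $\Pr[\xi_i>j]=2^{-j}$. So the first non-late step is at least as likely to be early as tied. In particular, it is tied with probability at most $1/2$.

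With probability at least $1-\frac1{10}-\frac1{10}-\frac12=\frac3{10}$, then, $\tau_{2m}$ is a time, (2) holds, and the first non-late step is not tied. Assume this event.

The odd tuple fires at $\tau_{2m-1}$, because $\Gamma(x)\le x_m$. So step $2m$ is early, and a first non-late step $i\ge2$ exists. Put $\tau=\tau_i-1$.

The tuple containing $\tau_{i-1}$ fires at $\pi_i\le\tau$. By (2), its selected value is at most $z_\tau$.

The other tuple does not fire at $\tau$. If $i=2$, it has no entry yet, and $\Gamma(z_{\tau+1},\dots,z_{\tau+1})>z_\tau$. If $i>2$, its latest entry is $\tau_{i-2}$, and $\pi_{i-1}>\tau_i$ because step $i-1$ is late. By (2), its selected value exceeds $z_\tau$.

Since $x\le x'$, we conclude that $\Gamma(x)\le z_\tau<\Gamma(x')$, with $z_\tau\in\Theta$. ∎

### Proof of Lemma 7

Extend $\Psi$ to real tables by
$$\tilde\Psi(Q,g)=\min_{g'}\big(\Psi(Q,g')+\|g-g'\|_Q\big),$$
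where $g'$ ranges over the discrete tables. This function agrees with $\Psi$ on discrete tables and is 1-Lipschitz for $\|\cdot\|_Q$.

Let the entries of $g$ be independent and uniform on $[0,1)$, independently of $Q$. Rounding them down to multiples of $1/d$ gives uniform discrete tables $\hat g$, and $|\tilde\Psi(Q,g)-\Psi(Q,\hat g)|\le1$.

The function $\tilde\Psi(Q,\cdot)$ is built by minima and maxima from finitely many functions $\text{const}\pm s_i(g,a)$. Almost everywhere, it locally equals one of them, given by an index $i^*$ and a compatible tuple $a^*$. Its gradient in table $j$ is then plus or minus the unit vector at $(i^*,a_j^*)$.

For $I\subseteq[d]$, write $\mathcal D_I=(Q_j,g_j)_{j\in I}$. For $j\in I$, let
$$p(I,j)=\mathbb E\max_{a}\Pr[a_j^*=a\mid\mathcal D_I].$$
This is the success probability of the best guess of $a^*_j$ from $\mathcal D_I$.

*Guesses rarely succeed.* Fix $K$ with $|K|=d-b-1$. For each $j\notin K$, make the best guess from $\mathcal D_{K\cup\{j\}}$. Let $Z$ count the correct guesses.

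Take $j<j'$ outside $K$. Fix all tables, and all constraints except that of the pair $\{j,j'\}$. The guess of $j$ now depends only on the left variable of this constraint. The guess of $j'$ depends only on the right variable. Their corresponding symbols thus define a Label Cover assignment, which satisfies the random constraint with probability at most $b^{-2}$.

If both guesses are correct, the constraint is satisfied. Since $Z\le1+\binom Z2$,
$$\sum_{j\notin K}p(K\cup\{j\},j)=\mathbb EZ\le1+\binom{b+1}2b^{-2}\le2 .$$
So the average of $p(I,j)$ over all $|I|=d-b$ and $j\in I$ is at most $2/(b+1)$. Fix an $I$ of this size with
$$\sum_{j\in I}p(I,j)\le\frac{2d}{b+1}\le2b^2 .$$

*Variance.* Let $\varphi=\mathbb E[\tilde\Psi\mid\mathcal D_I]$. States that agree on $I$ are at distance at most $b$, so $|\tilde\Psi-\varphi|\le b+2$.

For fixed views $Q_I$, the function $\varphi$ is Lipschitz in the tables indexed by $I$. The tables are independent of each other and of $Q$, so $\nabla_j\varphi=\mathbb E[\nabla_j\tilde\Psi\mid\mathcal D_I]$. Therefore
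$$\|\nabla_j\varphi\|_2^2\le\sum_{i,a}\Pr[i^*=i,\ a_j^*=a\mid\mathcal D_I]^2\le\max_a\Pr[a^*_j=a\mid\mathcal D_I].$$
The Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2$ on the unit cube gives
$$\mathbb E\big(\varphi-\mathbb E[\varphi\mid Q_I]\big)^2\le\sum_{j\in I}p(I,j)\le2b^2 .$$
Thus $\Psi(Q,\hat g)$ is within $L^2$-distance $b+3+\sqrt2\,b\le4b$ of a function of $Q$ alone. ∎

### Proof of Lemma 8

*Satisfiable formula.* Fix an assignment satisfying all Label Cover constraints. For a state $\omega=(Q,g)$, let $a_j$ be the labels it gives to $Q_j$, and write $s_i(\omega)=s_i(g,a)$. The tuple $a$ is compatible, and $a_j$ depends only on $Q_j$. Hence $|s_i(\omega)-s_i(\omega')|\le\operatorname{dist}(\omega,\omega')$. Define
$$F(\omega,x,\rho)=\max\{x_i:\ s_i(\omega)\ge\max_{i'}s_{i'}(\omega)-2\rho\}.$$
If $\rho\ge\rho'+\operatorname{dist}(\omega,\omega')$, every index that qualifies for $(\omega',\rho')$ also qualifies for $(\omega,\rho)$. So all hard constraints hold.

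Suppose that some $s_i(\omega)$ with $i\ne1$ exceeds all the others by more than $2R$. Then the soft constraint holds, since
$$F(\omega,x,0)=x_i\ge x'_{i-1}=F(\omega^+,x',R).$$

By symmetry, $s_1$ is the unique maximum with probability at most $1/m$. Given $Q$, each difference $s_i-s_{i'}$ is a sum of $d$ i.i.d. centered variables in $[-1,1]$, each of variance at least $1/8$. By the Berry–Esseen theorem,
$$\Pr[|s_i-s_{i'}|\le2R]=O(R/\sqrt d)=O(m^{-4}).$$
The violated fraction of soft constraints is at most $1/m+O(m^{-2})\le2/m$.

*Unsatisfiable formula.* Violating a hard constraint costs $L$, so assume that $F$ satisfies all of them. Define
$$\Psi_{x,\theta}(\omega)=\min\big(\{\rho:F(\omega,x,\rho)>\theta\}\cup\{R\}\big).$$
By the hard constraints, $\Psi_{x,\theta}$ satisfies the hypothesis of Lemma 7 and is nonincreasing in $x$. It is nondecreasing in $\theta$. It equals $0$ for $\theta<x_1$, and $R$ for $\theta\ge x_m$. Consequently, for every seed,
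$$\Gamma_Q(x)=\min\{\theta\in[k]:\mathbb E_g\Psi_{x,\theta}(Q,g)\ge R/2\}$$
is a selector.

Choose a uniformly random soft constraint. By Lemma 6, with probability at least $3/10$ some $\theta\in\Theta$ satisfies
$$\mathbb E_g\Psi_{x,\theta}(Q,g)\ge R/2>\mathbb E_g\Psi_{x',\theta}(Q,g).$$

The triple is independent of $\omega$, and $g^+$ is uniform. Consider the at most $4m$ values $\Psi_{x,\theta}(\omega)$ and $\Psi_{x',\theta}(\omega^+)$ for $\theta\in\Theta$. By Lemma 7 and Chebyshev's inequality, the probability that any of them differs by at least $R/2$ from its mean given $Q$ is at most
$$4m\cdot\frac{64b^2}{R^2}=\frac{256}{m^7}\le\frac1{20}.$$

So with probability at least $1/4$, some $\theta$ has $\Psi_{x,\theta}(\omega)>0$ and $\Psi_{x',\theta}(\omega^+)<R$. Since $F$ is nondecreasing in $\rho$, this gives
$$F(\omega,x,0)\le\theta<F(\omega^+,x',R),$$
and the soft constraint is violated. ∎

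### Proof of Theorem 3

Apply Lemma 5 to the instance of Lemma 8, with $c=\lfloor2L/m\rfloor$ and $\gamma=\lfloor m/8\rfloor$. The minimum costs for satisfiable and unsatisfiable formulas differ by a factor $\Omega(m)$. By Lemma 1, so do the values of $\mathrm{OPT}$.

*Unit sizes.* Replace each $v$ by $l(v)$ consecutive unit copies, and each edge by all edges between the two sets of copies. Taking all copies of $S$ does not increase the cost.

Conversely, given a set of copies, let $S$ contain the vertices all of whose copies were chosen. Paths whose interiors avoid $S$ lift to paths whose interiors avoid the chosen copies. So $u\le t\le a_S(u)$ implies that every copy of $u$ contributes to the load at the last copy of $t$. The minimum cost is therefore unchanged.

*Free order.* Start from the weighted OCG, with $n_0$ vertices. Multiply all sizes by $n_0$. For each $t<n_0$, insert a unit tensor with parent $t$ and child $t+1$. The topological order is now unique.

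All old paths remain, so the minimum cost is at least $n_0$ times the old minimum. Checkpointing all new tensors shows that it exceeds this by at most $2n_0$. The gap $\Omega(m)$ persists.

*Size.* There are $N^{m^{O(1)}}$ seeds and $2^{2^{m^{O(1)}}}$ choices of tables. The whole reduction takes time polynomial in these quantities, in $k^m$, and in $(mk^2)^k$. For constant $m$ it is polynomial, so every constant ratio is NP-hard.

Now take $m=\lfloor\delta\log\log\log N\rfloor$, with $\delta>0$ small enough that $k\le\sqrt{\log N}$ for large $N$. All the quantities above, except the number of seeds, are then $N^{o(1)}$. The running time and the graph size $n$ are at most $N^{(\log\log\log N)^{O(1)}}$.

It follows that $\log\log\log n=O(m)$. For a small enough $c_0$, an approximation within $c_0\log\log\log n$ distinguishes the two cases, and so decides 3SAT in the stated time. ∎
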